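# TIC-GRPO Revisited: The Sharp Group-Size Error Floor of Normalized Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) and its trajectory-level variant TIC-GRPO fine-tune language models with rewards standardized within a group of $G$ responses. The known stationarity bound for this update contains a term $\mathcal O(G^{-1/2})$ that does not decay with training. Its constant diverges as the smoothing parameter $\delta$ of the normalizer tends to zero.

We determine the true order of this term, for the same algorithm and under the same assumptions. With reward bound $R$, score Lipschitz constant $L$ and horizon $T$, it is at most a constant times
$$R^2L\,\min\Big\{\frac{\log^{3/2}(GT)\,\log G}{G^{3/2}},\ \frac{R\log(eR/\delta)}{\delta G^{2}}\Big\},\qquad 0\le\delta\le R .$$
Three-parameter policies with $T=1$ attain both branches, including their logarithms. In particular, the worst-case floor without smoothing is $\Theta(R^2L\,G^{-3/2}\log^{5/2}G)$ over horizons polynomial in $G$.

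## 1 Introduction

Reinforcement learning is a standard stage in training large language models. GRPO (Shao et al., 2024) avoids a learned critic by sampling several responses to a prompt, subtracting their mean reward, and dividing by their standard deviation plus a constant $\delta$. TIC-GRPO (Anonymous, 2025) applies this normalization to length-corrected rewards and uses one importance ratio per trajectory, clipped from above. For Lipschitz scores and bounded rewards, Theorem 5.2 of that paper bounds the average squared policy gradient after $N$ sampling rounds by
$$\mathcal O\big(\log|\mathcal V|/\sqrt N\big)+\mathcal O\big(1/\sqrt G\big),\tag{1}$$
where $\mathcal V$ is the vocabulary. The hidden constants include powers of $T$ and $1/\delta$.

The second term comes from dividing by a random standard deviation. A later version of the paper (Pang et al., 2026) avoids it by removing the division from the algorithm. This leaves open how much the normalization costs, especially for the very small $\delta$ used in practice. We answer this question with matching upper and lower bounds.

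**Contributions**

- We replace $G^{-1/2}$ in Eq. 1 by $\tilde{\mathcal O}(G^{-3/2})$, uniformly in $\delta\in[0,R]$, and by $\mathcal O(G^{-2})$ for fixed $\delta>0$ (Theorem 4.1). The floor is independent of the vocabulary and at most polylogarithmic in the horizon. The analysis retains clipping and arbitrary reuse of each group.
- We lower the vocabulary factor in the leading optimization term from $\log|\mathcal V|$ to $\sqrt{\log|\mathcal V|}$.
- We prove lower bounds for the actual stochastic iterates (Theorem 4.2). They match the floor up to absolute constants outside a window of $\delta$ around $R/\sqrt G$, and up to logarithms inside it.

**Related Work** The rates of Pang et al. (2026) and the asynchronous rates of He et al. (2026) concern advantages that are not divided by a standard deviation. So do the main finite-sample results of Zhou et al. (2026), whose supplement gives mean squared error and consistency results for the standardized estimator.

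For binary rewards, Davis & Recht (2025) show that normalized GRPO ascends a monotone transform of the success probability, and Ge et al. (2026) prove rates under structural assumptions. Vojnovic & Yun (2025) relate groups of size two to pairwise preferences. Like Davis & Recht, we condition on the other members of the group.

For general rewards, Yang et al. (2026) give an example with $G=2$ in which normalization changes the direction of the expected update. Tan et al. (2026) bound the effect of normalization on a zeroth-order method in terms of a kurtosis parameter. We assume no bound on the kurtosis and no lower bound on the reward variance.

Our proofs use three classical tools: the descent argument for biased gradients (e.g., Ajalloeian & Stich, 2020), smoothly trimmed means (Stigler, 1974), and the ODE method (Benaïm, 1999).

## 2 Preliminaries: Reinforcement Learning for LLMs and TIC-GRPO

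### 2.1 Setup

As in Anonymous (2025), we fix one prompt $s_0$. The policy $\pi_\theta$, $\theta\in\mathbb R^d$, draws tokens $a_t\in\mathcal V$ with positive probabilities, given the prefix $s_{t-1}$. A response $y$ ends at a stop token or after $T$ tokens, and its length $|y|$ counts the stop token. Write
$$\mathbb P_\theta(y)=\prod_{t\le|y|}\pi_\theta(a_t\mid s_{t-1}),\qquad S_\theta(y)=\nabla\log\mathbb P_\theta(y),\qquad J(\theta)=\mathbb E_{y\sim\mathbb P_\theta}[f(y)].$$
TIC-GRPO uses the length-corrected reward $f(y)=r(y)/|y|$, and the resulting $J$ is the objective in the proof of Eq. 1. Our results also cover $f=r/T$, for which $TJ$ is the ordinary expected reward.

### 2.2 Review of TIC-GRPO

Fix $G\ge2$, $K\ge1$ and $\epsilon_{\rm high}>0$. Round $n$ draws independent responses $y_1,\dots,y_G\sim\mathbb P_{\theta_{n,0}}$ and computes
$$X_i=f(y_i),\quad \mu_G=\frac1G\sum_iX_i,\quad \sigma_G^2=\frac1G\sum_i(X_i-\mu_G)^2,\quad A_i=\frac{X_i-\mu_G}{\sigma_G+\delta},$$
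with $0/0=0$. Thus $\frac1G\sum_iA_i^2\le1$. The same group is used for $k=0,\dots,K-1$:
$$\theta_{n,k+1}=\theta_{n,k}+\frac\eta G\sum_{i=1}^G A_i\,\rho_i\mathbf 1\{\rho_i\le1+\epsilon_{\rm high}\}\,S_{\theta_{n,k}}(y_i),\qquad \rho_i=\frac{\mathbb P_{\theta_{n,k}}(y_i)}{\mathbb P_{\theta_{n,0}}(y_i)}.\tag{2}$$
Then $\theta_{n+1,0}=\theta_{n,K}$. We study
$$\mathcal G_N=\frac1{NK}\sum_{n=1}^N\sum_{k=0}^{K-1}\mathbb E\|\nabla J(\theta_{n,k})\|^2 .$$

**Notation.** We put $h=K\eta$ and $\ell=\log|\mathcal V|$, with $|\mathcal V|\ge2$. The letters $c,C$ denote positive absolute constants, and $C_\epsilon$ depends only on $\epsilon_{\rm high}$.

## 3 A Decomposition of TIC-GRPO's Gradient Term

The expected direction of the first step in a round is $u(\theta)=\mathbb E[A_1S_\theta(y_1)]$. Condition on $\omega=(X_2,\dots,X_G)$. Let $m$ and $v^2$ be the mean and variance of the empirical distribution of these $G-1$ numbers. Define
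$$\gamma=\frac{G-1}G,\quad \delta'=\frac\delta{\sqrt\gamma},\quad \alpha=\frac{\sqrt\gamma}{v+\delta'},\quad z=x-m,\quad v_x=\sqrt{v^2+z^2/G}.$$
If $X_1=x$, then $X_1-\mu_G=\gamma z$ and $\sigma_G=\sqrt\gamma\,v_x$. Hence $A_1=\phi_\omega(X_1)$, where $|\phi_\omega|\le\sqrt G$ and, whenever $v+\delta>0$,
$$\phi_\omega(x)=\frac{\sqrt\gamma\,z}{v_x+\delta'}=\alpha\left(z-\frac{z^3}{G(v_x+v)(v_x+\delta')}\right).\tag{3}$$
The score has mean zero, so
$$\mathbb E[A_1S_\theta(y_1)\mid\omega]=\alpha\,(\nabla J(\theta)-\Xi_\omega),\tag{4}$$
where $\Xi_\omega$ is the contribution of the cubic term.

The fluctuation of $v$ therefore changes only a positive multiplier. The error in direction comes from $\Xi_\omega$, which is typically $\tilde{\mathcal O}(1/G)$. Indeed, every zero of $u$ has $\|\nabla J\|^2=\tilde{\mathcal O}(G^{-2})$ (Lemma A.6). This raises a question:

*why is the floor $G^{-3/2}$ rather than $G^{-2}$?*

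The reason is that $\alpha$ varies along the trajectory. When the reward spread is about $G^{-1/2}$, the algorithm can lose reward at a rate of about $\alpha G^{-2}\approx G^{-3/2}$. It can then regain that reward where $\alpha\approx1$, and there each unit of reward adds one unit to the time integral of $\|\nabla J\|^2$. The next section states that such cycles exist and that nothing worse can happen, even when $\alpha$ is arbitrarily large.

## 4 Convergence Results

**Assumption 4.1 (Lipschitz score).** *For every prefix $s$ and token $a$, the map $\theta\mapsto\nabla\log\pi_\theta(a\mid s)$ is $L$-Lipschitz.*

**Assumption 4.2 (Bounded reward).** *For some $R>0$ and $B\in[R/T,R]$, every response satisfies $|f(y)|\le\min\{B,R/|y|\}$.*

If $|r|\le R$, then $f=r/|y|$ satisfies Assumption 4.2 with $B=R$. This is the setting of Eq. 1. The choice $f=r/T$ satisfies it with $B=R/T$. We take $0\le\delta\le B$; in the first setting a larger $\delta$ is covered by increasing $R$. Define
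$$\Lambda=TL,\qquad \tau=TB/R,\qquad \beta=RL\log(e\tau),$$
$$\Phi=\min\{\Phi_1,\Phi_2\},\qquad \Phi_1=\frac{\log^{3/2}(GT)\log G}{G^{3/2}},\qquad \Phi_2=\frac{B\log(eB/\delta)}{\delta G^2},$$
with $\Phi_2=\infty$ when $\delta=0$.

### 4.1 Upper Bound for TIC-GRPO

**Theorem 4.1 (Convergence of TIC-GRPO).** *Let Assumptions 4.1 and 4.2 hold, and let $0<h\le h_0:=1/(2(1+\epsilon_{\rm high})\Lambda)$. From any initialization, the iterates of Eq. 2 satisfy*
$$\mathcal G_N\le C_\epsilon\left(\frac{B^2}{hN}+hB\beta\Lambda\ell+h^2B^2\Lambda^3\ell^2\right)+C\,RBL\,\Phi.\tag{5}$$
*In particular, $h=\min\{h_0,\sqrt{B/(\beta\Lambda\ell N)}\}$ gives*
$$\mathcal G_N\le C_\epsilon\,RBL\left(\sqrt{\frac{\tau\log(e\tau)\log|\mathcal V|}{N}}+\frac{\tau^2\log|\mathcal V|}N\right)+C\,RBL\,\Phi.\tag{6}$$

The proof is in Appendix A. To guarantee $\mathcal G_N\le\epsilon_0^2$, Eq. 1 requires $G$ of order $\epsilon_0^{-4}$, with a constant that diverges as $\delta\to0$. Theorem 4.1 requires $\tilde{\mathcal O}(\epsilon_0^{-4/3})$ uniformly in $\delta$, and $\mathcal O(\epsilon_0^{-1})$ for fixed $\delta>0$.

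For $f=r/T$ we have $\tau=1$. Eq. 6 then bounds the average of $\|\nabla\mathbb E r\|^2$ by $C_\epsilon R^2LT(\sqrt{\ell/N}+\ell/N+\Phi)$. Pang et al. (2026) obtain the same linear horizon factor without normalization and with fresh samples at every inner step.

### 4.2 Lower Bound for TIC-GRPO and GRPO

**Theorem 4.2 (Sharpness of the floor).** *There is an absolute constant $G_0$ with the following property. For all $G\ge G_0$, $R,L>0$ and $\delta\in[0,R]$, there are an instance with $T=1$, $d=3$, $|\mathcal V|\le G$ satisfying Assumptions 4.1 and 4.2, and an initialization, such that*
$$\liminf_{N\to\infty}\mathcal G_N\ge cR^2L\cdot\begin{cases}G^{-3/2}\log^{5/2}G,&\delta\le RG^{-3/5},\\[2pt] G^{-3/2},&RG^{-3/5}<\delta<RG^{-1/2}\log G,\\[2pt] \dfrac{R\log(eR/\delta)}{\delta G^2},&\delta\ge RG^{-1/2}\log G.\end{cases}$$
*This holds for every $K$ and $\epsilon_{\rm high}$, and for all step sizes $h=h_N$ with $Nh_N\to\infty$ and $h_N\log N\to0$.*

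The admissible steps include those of Eqs. 1 and 6, and every $h_N\asymp N^{-a}$ with $0<a<1$. The first and third cases match Theorem 4.1 up to absolute constants. In the middle case a factor of at most $C\log^{5/2}G$ remains.

On these instances clipping is inactive for small steps, so GRPO without a KL penalty coincides with TIC-GRPO. The lower bound therefore applies to it as well. The instances use purpose-built policies and many reward values. We do not claim that the $N$-dependent terms in Eq. 6 are optimal.

## A Theoretical Analysis and Proofs

Assumptions 4.1 and 4.2 are in force throughout. Integrals in $x$ are over $[-B,B]$.

### A.1 Proof Sketch of the Upper Bound

When most rewards lie in a tight cluster, normalization magnifies the differences within the cluster and discounts rare outliers. The objective $J$ can then fall too quickly to serve as a Lyapunov function. We use a trimmed mean instead, which also discounts the outliers.

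**Lemma A.1.** *There is a function $M:\mathbb R^d\to\mathbb R$ with $\sup M-\inf M\le2B$ and $C\beta$-Lipschitz gradient such that, everywhere,*
$$\langle\nabla M,u\rangle\ge\frac{\|\nabla M\|^2}{16B}-CRL\Phi,\qquad \|\nabla J\|^2\le2\|\nabla M\|^2+CRBL\Phi.$$

The next lemma compares a full round with one step along $u$. Let $\mathbb E_n$ denote expectation given the history before round $n$, and let $\mathcal D_n=\max_{k\le K}\|\theta_{n,k}-\theta_{n,0}\|$.

**Lemma A.2.** *If $h\le h_0$, then*
$$\mathbb E_n\mathcal D_n^2\le C_\epsilon h^2\Lambda\ell,\qquad \big\|\mathbb E_n[\theta_{n+1,0}-\theta_{n,0}]-hu(\theta_{n,0})\big\|\le C_\epsilon h^2\Lambda^{3/2}\ell.$$

Theorem 4.1 follows by telescoping $M$.

### A.2 Proof Sketch of the Lower Bound

We confine the flow $\dot\theta=u(\theta)$ to a thin tube around a helix. Each turn varies the frequency and asymmetry of rare rewards, in a four-stroke loop modeled on a heat engine, and lowers $J$ slightly. After many turns the flow enters a region of large reward variance and climbs back. We use two parameter choices:

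- **Case I:** $0\le\delta\le10G^{-3/5}$ and $p_0=\varepsilon=\log G/(20G)$.
- **Case II:** $0\le\delta\le10$, $p_0=\max\{10^{-5}\delta^2,\ G^{-1}\log^2G\}$ and $\varepsilon=1/G$.

**Lemma A.3.** *In either case, for $G\ge G_0$ there is an instance with $T=1$, $d=3$, $|\mathcal V|\le G$, $|r|\le10$, $L\le C$ and bounded scores that has the following property. There are nonempty sets $\mathcal K'\subset\mathcal K$ with $\operatorname{dist}(\mathcal K',\mathcal K^c)>0$ and a time*
$$T_*\le \frac{C\sqrt{p_0}}{\varepsilon^2\log(1/p_0)}$$
*such that every solution of $\dot\theta=u(\theta)$ starting in $\mathcal K$ satisfies $\theta(T_*)\in\mathcal K'$ and $\int_0^{T_*}\|\nabla J(\theta(s))\|^2ds\ge c$.*

### A.3 Auxiliary Lemmas

At a given $\theta$, define
$$F(x)=\mathbb P_\theta(f>x),\quad p(x)=\min\{F(x),1-F(x)\},\quad \Lambda_x=L\min\{T,R/|x|\},\quad I(p)=p\sqrt{\log(1/p)}.$$
The function $I$ increases on $[0,1/2]$, with $I(0)=0$ and $I(2p)\le2I(p)$. For a fixed $C^1$ function $\phi$,
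$$\mathbb E[\phi(f)S_\theta]=\int\phi'(x)\nabla F(x)\,dx.\tag{7}$$
For bounded $\nu\ge0$ we have
$$\int\Lambda_x\,dx=2\beta,\qquad \int\sqrt{\Lambda_x}\,dx\le4\sqrt{RBL},\qquad \Big(\int\nu\sqrt{\Lambda_x}\,dx\Big)^2\le16RL\,\|\nu\|_\infty\|\nu\|_1.\tag{8}$$
The first two are direct integrations. For the third, minimize the right side of $\int\nu|x|^{-1/2}dx\le4\|\nu\|_\infty\sqrt a+\|\nu\|_1/\sqrt a$ over $a>0$.

**Lemma A.4.** *For every unit vector $e$,*
$$\mathbb E\langle e,S_\theta\rangle^2\le\Lambda,\qquad \mathbb E\langle e,S_\theta\rangle^4\le C\Lambda^2,\qquad \mathbb E\|S_\theta\|^4\le C\Lambda^2\ell^2.$$
*Moreover, $\|\nabla F(x)\|\le\sqrt{2\Lambda_x}\,I(p(x))$, and $\nabla F(x)$ is $2\Lambda_x$-Lipschitz in $\theta$. Consequently $\|\nabla J\|\le C\sqrt{RBL}$, and $\nabla J$ is $4\beta$-Lipschitz.*

Let $n_x$ be the smaller of $\#\{j\ge2:X_j>x\}$ and $\#\{j\ge2:X_j\le x\}$. At least $n_x$ entries of $\omega$ are as far from $m$ as $x$ is, so
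$$(G-1)v^2\ge n_xz^2.\tag{9}$$

**Lemma A.5.** *If $v+\delta>0$, then $1/(4B)\le\alpha\le1/(v+\delta)$, $0\le\phi'_\omega\le\alpha$, and for $|x|\le B$,*
$$1-\frac{\phi_\omega'(x)}\alpha\le\min\left\{\frac2{1+n_x},\ \frac{4B}{\delta\sqrt{G(1+n_x)}}\right\}.$$

Set $q=32\log(GT)/G$. Let $\mathcal E$ be the event that $n_x\ge(G-1)p(x)/4$ for every $x$ with $p(x)\ge q$.

**Lemma A.6.** *Suppose $q\le1/8$. Then $\mathbb P(\mathcal E^c)\le4(GT)^{-2}$ and $\|\mathbb E[A_1S_\theta(y_1)\mathbf 1_{\mathcal E^c}]\|\le4\sqrt L\,G^{-3/2}$.*

*If $\max_xp(x)<q$, then $\|\nabla J\|\le C\sqrt{RBL}\,I(q)$. Otherwise, on $\mathcal E$ we have $v>0$ and*
$$(1-\phi'_\omega(x)/\alpha)\,I(p(x))\le I(q)\quad\text{for all }|x|\le B.\tag{10}$$
*In that case $\bar\alpha:=\mathbb E[\alpha\mathbf 1_{\mathcal E}]\ge1/(8B)$, and*
$$u=\bar\alpha(\nabla J+\xi),\qquad\|\xi\|\le C\sqrt{RBL}\,I(q).\tag{11}$$

### A.4 Complete Proofs

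#### A.4.1 The Proof of Lemma A.4

Let $S^{(t)}$ be the score of the first $t$ tokens, with deterministic padding after termination. It is $tL$-Lipschitz. For each prefix and each $w\in\mathbb R^d$, therefore,
$$\mathbb P_{\theta+w}\ge\mathbb P_\theta\exp\big(\langle w,S^{(t)}\rangle-tL\|w\|^2/2\big).$$
Summing over prefixes gives $\mathbb Ee^{\langle w,S^{(t)}\rangle}\le e^{tL\|w\|^2/2}$. This implies $\mathbb E\langle e,S^{(t)}\rangle^2\le tL$ and $\mathbb E\langle e,S^{(t)}\rangle^4\le C(tL)^2$.

The token scores $g_t$ are martingale differences. Since $-\log\pi_\theta$ is nonnegative and $L$-smooth, $\|g_t\|^2\le2L\log(1/\pi_\theta(a_t\mid s_{t-1}))$. This logarithm exceeds $\ell+s$ with probability at most $e^{-s}$, so $\mathbb E\|g_t\|^4\le CL^2\ell^2$. Burkholder's (1988) inequality for Hilbert-space martingales states that $\mathbb E\|\sum_t g_t\|^4\le81\,\mathbb E(\sum_t\|g_t\|^2)^2$. This gives the bound on $\mathbb E\|S_\theta\|^4$.

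Now take an event determined by the first $t$ tokens, with probability $P>0$. Summing the first display over this event and applying Jensen's inequality gives
$$1\ge P\exp\big(\langle w,\nabla P\rangle/P-tL\|w\|^2/2\big).$$
Optimizing over $w$ yields $\|\nabla P\|\le\sqrt{2tL}\,I(P)$. Along a line with unit direction $e$, the derivative of $\nabla P$ is almost everywhere the expectation of $S^{(t)}\langle e,S^{(t)}\rangle+\partial_eS^{(t)}$ over the event. Its norm is at most $2tL$.

For $x>0$, the event $\{f>x\}$ forces $|y|\le R/x$. For $x<0$, its complement forces $|y|\le R/|x|$. In all cases the event is determined by the first $\min\{T,\lfloor R/|x|\rfloor\}$ tokens. Apply the preceding bounds to the less likely of this event and its complement. The claims about $J$ follow from Eqs. 7 and 8. ∎

#### A.4.2 The Proof of Lemma A.5

The bounds on $\alpha=\gamma/(\sqrt\gamma v+\delta)$ follow from $v,\delta\le B$ and $1/2\le\gamma\le1$. Also $\phi_\omega'(m)=\alpha$. For $z\ne0$, differentiating Eq. 3 gives
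$$\frac{\phi_\omega'(x)}\alpha=\frac{v+\delta'}{v_x+\delta'}\cdot\frac{v^2/v_x+\delta'}{v_x+\delta'}.$$
Each factor lies in $[0,1]$ and is at least $1-z^2/(Gv_x(v_x+\delta'))$. Hence
$$1-\frac{\phi'_\omega(x)}\alpha\le\frac{2z^2}{Gv_x(v_x+\delta)}.$$
Eq. 9 gives $Gv_x^2\ge(1+n_x)z^2$. Together with $|z|\le2B$, this proves both bounds. ∎

#### A.4.3 The Proof of Lemma A.6

Generate the $X_j$ from independent uniform variables $U_j$, so that $X_j>x$ exactly when $U_j>1-F(x)$. Let $t=2^iq\le1/2$ with $i\ge0$. By Chernoff's bound, each of $[0,t]$ and $(1-t,1]$ contains fewer than $(G-1)t/2$ of $U_2,\dots,U_G$ with probability at most
$$e^{-(G-1)t/8}\le(GT)^{-2^{i+1}}.$$
If none of these failures occurs, then $\mathcal E$ holds. Thus $\mathbb P(\mathcal E^c)\le4(GT)^{-2}\le1/2$. Lemma A.4 gives $\|\mathbb E[A_1S_\theta\mid\omega]\|\le\sqrt{G\Lambda}$, which proves the second claim.

If $\max_xp(x)<q$, integrate the bound on $\nabla F$ using Eq. 8. Otherwise $\mathcal E$ forces $n_x\ge1$ for some $x$, so $v>0$. Eq. 10 is immediate where $p(x)<q$. Where $p(x)\ge q$, Lemma A.5 bounds its left side by $16G^{-1}\sqrt{\log(1/q)}\le I(q)$.

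By Eqs. 4 and 7,
$$\Xi_\omega=\int(1-\phi_\omega'/\alpha)\nabla F\,dx.\tag{12}$$
Hence $\|\Xi_\omega\|\le C\sqrt{RBL}\,I(q)$ on $\mathcal E$. Lemma A.5 gives $\bar\alpha\ge1/(8B)$. The event $\mathcal E^c$ therefore contributes at most $32B\sqrt L\,G^{-3/2}\le C\sqrt{RBL}\,I(q)$ to $\xi$. ∎

#### A.4.4 The Proof of Lemma A.1

**The case $\Phi=\Phi_2$.** Take $M=J$. By Eq. 4, Young's inequality and Lemma A.5,
$$\langle\nabla J,u\rangle\ge\mathbb E\Big[\frac\alpha2\|\nabla J\|^2-\frac\alpha2\|\Xi_\omega\|^2\Big]\ge\frac{\|\nabla J\|^2}{8B}-\frac{\mathbb E\|\Xi_\omega\|^2}{2\delta}.$$
If $n\sim\mathrm{Bin}(G-1,p)$, then $\mathbb E(1+n)^{-1}\le1/(Gp)$ and $\mathbb E(1+n)^{-2}\le2/(Gp)^2$. Apply this to the two counts defining $n_x$. For $p=p(x)>0$, Lemma A.5 gives
$$\big\|1-\phi_\omega'(x)/\alpha\big\|_{L^2}\,I(p)\le\frac CG\min\Big\{1,\frac{B\sqrt p}\delta\Big\}\sqrt{\log(1/p)}\le\frac CG\sqrt{\log(eB/\delta)}.$$
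Minkowski's inequality in Eq. 12 now yields $\mathbb E\|\Xi_\omega\|^2\le CRBL\log(eB/\delta)/G^2$, as required.

**The case $\Phi=\Phi_1$.** If $q>1/8$, then $\Phi\ge c$, and $M=0$ works by Lemma A.4. Assume $q\le1/8$ and define
$$w(t)=\min\Big\{1,\Big(\frac{\min\{t,1-t\}}q-1\Big)_+\Big\},\qquad M(\theta)=\int\int_0^{F(x)}w(t)\,dt\,dx.$$
Then $0\le M\le2B$ and $\nabla M=\int w(F)\nabla F\,dx$. Since $w(F)=1$ wherever $p\ge2q$,
$$\|\nabla M-\nabla J\|\le C\sqrt{RBL}\,I(q),\qquad\|\nabla M\|\le C\sqrt{RBL}.$$
This proves the second inequality of the lemma. Along any line, $w(F)\nabla F$ has derivative at most $2\Lambda_x+2\Lambda_xI(2q)^2/q\le C\Lambda_x$ almost everywhere. Thus $\nabla M$ is $C\beta$-Lipschitz.

If $\max_xp(x)<q$, then $\nabla M=0$ and the first inequality is trivial. Otherwise, on $\mathcal E$ write
$$\mathbb E[A_1S_\theta\mid\omega]=\alpha\nabla M+e_\omega,\qquad \nu_\omega(x)=|\phi_\omega'(x)-\alpha w(F(x))|\,I(p(x)).$$
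By Eq. 7, $\|e_\omega\|\le\int\nu_\omega\sqrt{2\Lambda_x}\,dx$. We bound $\nu_\omega$ in two norms.

First, $\|\nu_\omega\|_\infty\le2\alpha I(q)$. Where $p\le2q$, this holds because $\phi_\omega'$ and $\alpha w$ both lie in $[0,\alpha]$. Where $p>2q$, it follows from Eq. 10.

Second, consider the $L^1$ norm. On $\mathcal E$, Eq. 9 places the set $\{p\ge q\}$ within distance $2v/\sqrt q$ of $m$. Since $\alpha v\le1$,
$$\int_{p\ge q}\nu_\omega\,dx\le8I(q)/\sqrt q.$$
For the tails, let $\bar\phi(x)=\mathbb E[\phi_\omega(x)\mathbf 1_{\mathcal E}]$. This function is nondecreasing, and $\mathbb E\bar\phi(X_1)^2\le\mathbb EA_1^2\le1$. Consequently $|\bar\phi|\le t^{-1/2}$ on the interval $\{p\ge t\}$, and $\int_{p\ge t}\bar\phi'\,dx\le2t^{-1/2}$. A dyadic decomposition gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{p<q}\nu_\omega\,dx\Big]=\int_{p<q}\bar\phi'\,I(p)\,dx\le\sum_{i\ge0}\frac{2I(2^{-i}q)}{\sqrt{2^{-i-1}q}}\le\frac{CI(q)}{\sqrt q}.$$

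Combining the two norms through Eq. 8 cancels the multiplier $\alpha$:
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{\|e_\omega\|^2}\alpha\Big]\le CRL\,I(q)\,\mathbb E\big[\mathbf 1_{\mathcal E}\|\nu_\omega\|_1\big]\le CRL\,q^{3/2}\log(1/q)\le CRL\Phi_1.$$
Finally, Young's inequality and Lemma A.6 give
$$\langle\nabla M,u\rangle\ge\frac{\bar\alpha}2\|\nabla M\|^2-\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{\|e_\omega\|^2}{2\alpha}\Big]-\frac{4\sqrt L\,\|\nabla M\|}{G^{3/2}}\ge\frac{\|\nabla M\|^2}{16B}-CRL\Phi_1.\qquad∎$$

#### A.4.5 The Proof of Lemma A.2

Let $S_i=S_{\theta_{n,0}}(y_i)$ and $Z^2=\frac1G\sum_i\|S_i\|^2$. Let $U_k$ be the direction multiplying $\eta$ in Eq. 2. Cauchy–Schwarz gives $\|U_k\|\le(1+\epsilon_{\rm high})(Z+\Lambda\mathcal D_n)$. Summing over $k$ and using $h\le h_0$ yields
$$\mathcal D_n\le2(1+\epsilon_{\rm high})hZ.$$
The first claim follows from Lemma A.4.

Since $|\log\rho_i|\le\|S_i\|\mathcal D_n+\Lambda\mathcal D_n^2/2$,
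$$\big|\rho_i\mathbf 1\{\rho_i\le1+\epsilon_{\rm high}\}-1\big|\le C_\epsilon\min\{1,|\log\rho_i|\}\le C_\epsilon(\|S_i\|+\sqrt\Lambda)\mathcal D_n.$$
For every fixed unit vector $e$, we obtain the pathwise bound
$$|\langle e,U_k-U_0\rangle|\le C_\epsilon\mathcal D_n\Big[\Lambda+\Big(\frac1G\sum_i(\|S_i\|^2+\Lambda)\langle e,S_i\rangle^2\Big)^{1/2}\Big].$$
By Cauchy–Schwarz and Lemma A.4, its conditional expectation is at most $C_\epsilon h\sqrt{\Lambda\ell}\cdot\Lambda\sqrt\ell$. Multiply by $\eta$, sum over $k$, and use $\mathbb E_nU_0=u(\theta_{n,0})$. ∎

#### A.4.6 The Proof of Theorem 4.1

Write $g_n=\|\nabla M(\theta_{n,0})\|$. Lemmas A.1 and A.2 give
$$\begin{aligned}\mathbb E_nM(\theta_{n+1,0})-M(\theta_{n,0})&\ge\frac{hg_n^2}{16B}-ChRL\Phi-C_\epsilon h^2\Lambda^{3/2}\ell\,g_n-C_\epsilon\beta h^2\Lambda\ell\\&\ge\frac{hg_n^2}{32B}-ChRL\Phi-C_\epsilon Bh^3\Lambda^3\ell^2-C_\epsilon\beta h^2\Lambda\ell.\end{aligned}$$
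Sum over $n$ and use $\sup M-\inf M\le2B$. This bounds $\frac1N\sum_n\mathbb Eg_n^2$ by the right side of Eq. 5. For the inner iterates, Lemmas A.1 and A.4 give
$$\|\nabla J(\theta_{n,k})\|^2\le4g_n^2+CRBL\Phi+32\beta^2\mathcal D_n^2.$$
Since $\beta\le RL\tau=B\Lambda$, the last term has expectation at most $C_\epsilon h^2B^2\Lambda^3\ell$. This proves Eq. 5. Substituting the stated $h$ gives Eq. 6. ∎

#### A.4.7 The Proof of Lemma A.3

All asymptotic notation in this proof refers to $G\to\infty$ and is uniform in $\delta$ and $\theta$. Put
$$\lambda^2=\log(1/p_0)\in[6,\log G],\qquad \sigma=G^{-0.6},\qquad \kappa=G^{-0.65},\qquad \varrho=G^{-0.7},\qquad r_1=G^{-0.01}.$$
We work in the coordinates $\zeta=\lambda\theta$, and $\nabla$ means $\nabla_\zeta$ unless indicated otherwise.

**Step 1: the curve.** Let $\Sigma=e^{\zeta_1}+e^{\zeta_2}$ and $\Delta=e^{\zeta_1}-e^{\zeta_2}$. Fix a smooth 1-periodic loop $(\Sigma_t,\Delta_t)$ around the boundary of $[1,4]\times[0,\frac12]$ that pauses at each corner. Orient it so that $\Delta_t$ decreases on the side $\Sigma=1$. Let $\Gamma(t)\in\mathbb R^3$ be the point with these values of $(\Sigma,\Delta)$ and with $\zeta_3=t$.

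This curve is regular, embedded, invariant under a unit translation, and independent of $G$. It therefore has a tubular neighborhood of some absolute radius $r_0\le1/2$, in which $|\zeta_1|,|\zeta_2|\le2$. There the nearest-point parameter $t(\zeta)$ and the squared distance $D(\zeta)$ are smooth with bounded derivatives, and
$$\nabla t\perp\nabla D,\qquad\|\nabla t\|\asymp1,\qquad\|\nabla D\|^2=4D.$$
Let $\partial$ be the derivative along $\nabla t/\|\nabla t\|^2$, a vector field that equals $\Gamma'$ on the curve. Define $\mathcal K=\{D\le r_1^2\}$ and $\mathcal K'=\{D\le r_1^2/4\}$. On $\mathcal K$,
$$\partial t=1,\qquad\partial D=0,\qquad\Sigma=\Sigma_t+o(1),\qquad\partial\Delta=\Delta_t'+o(1).$$

**Step 2: the reward profile.** Define
$$g(\Sigma)=\frac{4-\Sigma}3\ \text{ in Case I},\qquad g(\Sigma)=\frac1{\sqrt{2\Sigma}\,(\sqrt{2\Sigma}+\delta/\sqrt{p_0})}\ \text{ in Case II}.$$
Since $\delta\le C\sqrt{p_0}$, we have $c_0:=(g(1)-g(4))/4\asymp1$. Let $P=\lceil1/(c_0\varepsilon)\rceil$.

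Choose a smooth $P$-periodic function $\chi$ with values in $[0,1]$ and $|\chi'|\le C$. Within one period it equals $1$ on a *plateau* $[0,P_1]$ and vanishes outside $[-1,P_1+1]$. Choose $P_1=(1+o(1))/\varrho=o(P)$ so that $\varrho\int_0^P\chi=c_0\varepsilon P$. Define $H(0)=0$ and
$$H'(t)=\varepsilon\big(g(\Sigma_t)\Delta_t'+c_0\big)+\varrho\chi(t).\tag{13}$$
The first term integrates to $-c_0\varepsilon$ over each unit interval. Hence $H$ is $P$-periodic, $|H|\le1+o(1)$, and $|H'|+|H''|\le C\varrho$.

**Step 3: the policy.** A token is a triple of independent variables $(O,Q,Y)$. Its reward is $O+Q+Y$.

*Outliers.* Fix a smooth $\psi$ with $|\psi|\le1/2$, bounded derivatives, and $\psi(x)=x$ for $|x|\le1/3$. For $j=1,2$, let
$$p_j=p_0\exp\big(\lambda^2\psi(\zeta_j/\lambda^2)\big)\le\sqrt{p_0}.$$
In the tubular neighborhood, $p_j=p_0e^{\zeta_j}$. The variable $O$ equals $O_*$ with probability $p_1$, equals $-O_*$ with probability $p_2$, and is zero otherwise. In Case I, $O_*=1$. In Case II, $O_*$ equals $2$ with probability $1/3$ and $-1$ otherwise. In the tubular neighborhood,
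$$\mathbb EO=p_0\Delta\ \ \text{(Case I)},\qquad \mathbb EO=0,\quad\mathbb EO^2=2p_0\Sigma,\quad\mathbb EO^3=2p_0\Delta\ \ \text{(Case II)}.$$
The $\theta$-Hessian of $\log p_j$ is bounded by $\sup|\psi''|$. That of $\log(1-p_1-p_2)$ is bounded by $C\sqrt{p_0}\lambda^2\le C$.

*Noise.* Choose a smooth $P$-periodic $\chi_1$ with values in $[0,1]$ and first two derivatives $\mathcal O(\varrho)$. Within one period it equals $1$ on $[0.2P_1,0.8P_1]$ and vanishes outside $[0.1P_1,0.9P_1]$. Let $Q$ take each of the values $\pm1$ with probability $\frac14G^{-10(1-\chi_1(\zeta_3))}$, and let $Q=0$ otherwise. Its log-probabilities have $\theta$-Hessians of size $o(1)$.

*Bulk.* We need laws for $Y$, indexed by $b\in[-2,2]$, on a common set of $\mathcal O(1/\sigma)$ points in $[-4,4]$. We require all atoms to have mass at most $1/3$, and
$$\mathbb EY=b,\quad\operatorname{Var}Y\asymp\sigma^2,\quad\mathbb E|Y-b|^k\le C_k\sigma^k\ \ (k\ge1),\quad\Big|\frac{d^j}{db^j}\log\mathbb P(Y=y)\Big|\le\frac C{\sigma^j}\ \ (j=1,2).\tag{14}$$
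To construct them, let $Z$ be a standard logistic variable plus an independent uniform variable on $[0,1]$. Its density $\varphi$ has exponential tails and satisfies $\varphi\le1/4$ and $|\varphi'|,|\varphi''|\le C\varphi$. The variable $\sigma\lfloor\tilde b/\sigma+Z\rfloor$ has mean $\tilde b$ and satisfies Eq. 14.

Clip this variable to $\pm\sigma\lceil3/\sigma\rceil$. Each atom remains an integral of a translate of $\varphi$ over a fixed interval, so the derivative bounds persist. The mean changes by $\mathcal O(e^{-c/\sigma})$ in $C^2([-2.5,2.5])$. Reparameterizing by the exact mean gives the required family.

Let $\chi_2(D)$ be a fixed smooth cutoff equal to $1$ for $D\le r_0^2/4$ and to $0$ for $D\ge r_0^2/2$. Set
$$b(\zeta)=H(\zeta_3)+\chi_2(D)\big(H(t)-\kappa D-\mathbb EO-H(\zeta_3)\big).$$
Since $|t-\zeta_3|\le r_0$, the bracket and its first two derivatives are $\mathcal O(\kappa)$. Thus $|b|\le2$, and the first two $\theta$-derivatives of $b$ are $\mathcal O(\lambda^2\kappa)=o(\sigma)$.

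By Eq. 14, the full policy has bounded scores and $L\le C$. Its rewards lie in $[-7,7]$, and it has $\mathcal O(G^{0.6})$ tokens. On $\mathcal K$,
$$J=H(t)-\kappa D,\qquad\partial J=H'(t).$$

**Step 4: the drift off the plateau.** Fix $\zeta\in\mathcal K$ with $t\notin[0,P_1]$ modulo $P$, and put $\bar\varepsilon=\varepsilon+\varrho\chi(t)$. We claim that
$$\mathbb E[A_1\,\partial\log\mathbb P(y_1)]=\tilde\alpha\big(H'(t)-\varepsilon g(\Sigma_t)\Delta_t'+o(\bar\varepsilon)\big)\quad\text{for some }\tilde\alpha\ge c/\sqrt{p_0}.\tag{15}$$

Here $\partial b=\mathcal O(\bar\varepsilon)$. The $\partial$-score of $Y$ is therefore $\mathcal O(\bar\varepsilon/\sigma)=o(1)$. The $\partial$-score of $O$ is $\mathcal O(1)$, and that of $Q$ is zero. Setting every $Q$ in the group to zero changes the left side of Eq. 15 by $\mathcal O(G^{-8})$, so we do so.

Let $d_\omega=\partial\,\mathbb E\phi_\omega(Y+O)$, with $\omega$ held fixed. We must estimate $\mathbb Ed_\omega$. Since $|d_\omega|\le C\sqrt G$, events of probability $\mathcal O(G^{-10})$ are negligible. By Eq. 14 and Markov's inequality for a high moment, we may assume that $Y_2,\dots,Y_G$ have empirical mean within $\sigma$ of $b$ and empirical variance of order $\sigma^2$.

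*Case I.* Let $n$ count the nonzero values among $O_2,\dots,O_G$. Its mean is of order $\log G$, and the event $n=G-1$ is negligible. The difference $\phi_\omega(Y+O)-\phi_\omega(Y)$ vanishes unless $O\ne0$, so
$$d_\omega=\partial\,\mathbb E\phi_\omega(Y)+\mathcal O(\sqrt G\,p_0).\tag{16}$$
There are three possibilities.

1. Suppose $n=0$. Then $v\asymp\sigma$ and $\alpha\asymp1/\sigma$. Eqs. 3 and 14 give $\partial\,\mathbb E\phi_\omega(Y)=\alpha(\partial b+\mathcal O(\bar\varepsilon/G))$. Since $\sigma\sqrt G\to0$, Eq. 16 yields $d_\omega=\alpha(\partial b+o(\bar\varepsilon))$.
2. Suppose $n$ is within a factor two of its mean. Then $v\asymp\sqrt{p_0}$, $\alpha\asymp p_0^{-1/2}$ and $\mathbb E|Y+O-m|^3=\mathcal O(p_0)$. Eq. 3 gives $d_\omega=\alpha(\partial J+\mathcal O(1/G))=\alpha(\partial J+o(\bar\varepsilon))$.
3. The other values $1\le n\le G-2$ have total probability $\mathcal O(G^{-c})$ by Chernoff's bound. For these, the triangle inequality for standard deviations gives $v\ge cG^{-1/2}-C\sigma$, so $\alpha\le C\sqrt G$. Since $\phi_\omega$ is $\alpha$-Lipschitz, $\partial\,\mathbb E\phi_\omega(Y)=\mathcal O(\alpha\bar\varepsilon)$. By Eq. 16, the total contribution is $\mathcal O(G^{1/2-c}\bar\varepsilon)=o(\bar\varepsilon/\sqrt{p_0})$.

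Let $\alpha_0$ and $\alpha_1$ be the integrals of $\alpha$ over the first and second events. Then
$$\alpha_0\asymp\sigma^{-1}(1-p_0\Sigma)^{G-1}\asymp G^{0.6-\Sigma/20},\qquad\alpha_1\asymp p_0^{-1/2}=G^{0.5-o(1)}.$$
Put $\tilde\alpha=\alpha_0+\alpha_1$. Since $\partial b=\partial J-p_0\partial\Delta$,
$$\mathbb Ed_\omega=\tilde\alpha\Big(\partial J-\varepsilon\frac{\alpha_0}{\tilde\alpha}\partial\Delta+o(\bar\varepsilon)\Big).$$
The ratio $\alpha_0/\tilde\alpha$ is $1-o(1)$ when $\Sigma_t=1$ and $o(1)$ when $\Sigma_t=4$. On the other two sides of the rectangle, $\Delta_t'=0$. This proves Eq. 15.

*Case II.* Here $Gp_0\ge\log^2G$. By Chernoff's bound, outside a negligible event each of the four nonzero values of $O$ has a count within relative error $\log^{-1/4}G$ of its mean. Then
$$v=(1+o(1))\sqrt{2p_0\Sigma},\qquad m-b=o(\sqrt{p_0}),\qquad v_x=(1+o(1))v\quad(|x|\le10),$$
and $\alpha\asymp p_0^{-1/2}$. With $z=O+(Y-m)$, independence gives $\mathbb E|z|^3=\mathcal O(p_0)$ and $\mathbb E|z^3-O^3|=o(p_0)$. The $\partial$-scores are bounded, so Eq. 3 yields
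$$d_\omega=\alpha\Big(\partial J-\frac{2p_0\,\partial\Delta+o(p_0)}{2Gv(v+\delta)}\Big)=\alpha\big(\partial J-\varepsilon g(\Sigma_t)\Delta_t'+o(\varepsilon)\big).$$
Averaging over $\omega$ proves Eq. 15.

By Eqs. 13 and 15, off the plateau the flow satisfies
$$\dot t=\lambda^2\|\nabla t\|^2\,\tilde\alpha\big(c_0\varepsilon+\varrho\chi+o(\bar\varepsilon)\big)\ge c\lambda^2\varepsilon/\sqrt{p_0}.\tag{17}$$

**Step 5: one full cycle.** Every reward value has probability at most $1/3$, so $\max_xp(x)\ge1/3$ and Eq. 11 applies. Throughout $\mathcal K$,
$$\dot\zeta=\lambda^2\bar\alpha\big(H'(t)\nabla t-\kappa\nabla D+\mathcal O(G^{-0.9})\big),\qquad\bar\alpha\ge c.$$
Since $\nabla t\perp\nabla D$ and $\kappa r_1\gg G^{-0.9}$, we have $\dot D\le-c\lambda^2\kappa D$ whenever $r_1^2/4\le D\le r_1^2$. Thus both tubes are forward invariant, and the flow enters $\mathcal K'$ within time $C/(\lambda^2\kappa)$.

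On the plateau, $H'=(1+o(1))\varrho\gg G^{-0.9}$, so $\dot t\asymp\lambda^2\bar\alpha\varrho$. Together with Eq. 17, this shows that $t$ advances by $2P$ within time
$$\frac C{\lambda^2}\Big(\frac1{\varrho^2}+\frac{\sqrt{p_0}}{\varepsilon^2}\Big)\le T_*:=\frac{C'\sqrt{p_0}}{\lambda^2\varepsilon^2},$$
for a suitable absolute $C'$. We used $\sqrt{p_0}/\varepsilon^2\gg G^{1.4}$, which holds in both cases. By time $T_*$ the flow is in $\mathcal K'$ and has crossed a full translate of $[0.3P_1,0.7P_1]$.

On that stretch, $Q=\pm1$ with probability $1/4$ each. Hence $p(b\pm\frac12)\ge1/5$. One of these two points is at distance at least $1/2$ from $m$, so Eq. 9 gives $v\ge c$ on $\mathcal E$. It follows that $\bar\alpha\le C$, and the crossing takes time at least $c/(\lambda^2\varrho^2)$. During the crossing,
$$\|\nabla_\theta J\|^2\ge\lambda^2H'(t)^2\|\nabla t\|^2\ge c\lambda^2\varrho^2.$$
Therefore $\int_0^{T_*}\|\nabla_\theta J\|^2ds\ge c$. ∎

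#### A.4.8 The Proof of Theorem 4.2

Multiplying the rewards and $\delta$ by a common factor leaves the advantages unchanged. Rescaling $\theta$ multiplies $L$ and $\|\nabla J\|^2$ by the same factor and changes $h$ by a constant. It therefore suffices to treat $R=10$ and the absolute value of $L$ from Lemma A.3. Use Case I if $\delta\le10G^{-3/5}$ and Case II otherwise, and initialize in $\mathcal K$.

The instance is now fixed, and $\mathcal O(\cdot)$ may depend on it. Its scores are bounded, so all ratios in Eq. 2 are $1+\mathcal O(h)$ and no clipping occurs for small $h$. Consequently
$$\theta_{n+1,0}=\theta_{n,0}+h\big(u(\theta_{n,0})+W_n\big)+\mathcal O(h^2),\qquad\mathcal D_n=\mathcal O(h),$$
where the $W_n$ are bounded martingale differences. The field $u$ is bounded and Lipschitz, since it is a finite linear combination of products of probabilities and scores.

Divide the rounds into windows of length $\lceil T_*/h\rceil$, and fix a tolerance $\epsilon'>0$. Apply the maximal Azuma–Hoeffding inequality to each coordinate of $h\sum W_n$, followed by Grönwall's inequality. For small $h$, all iterates in a window stay within $\epsilon'$ of the ODE solution with the same starting point. The failure probability is at most $6e^{-c'/h}$, where $c'>0$ is independent of $h$.

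Because $h_N\log N\to0$, this approximation holds in all windows with probability tending to one. Choose $\epsilon'$ small enough. Lemma A.3 then shows inductively that every window starts in $\mathcal K$, and that the average of $\|\nabla J\|^2$ over each complete window is at least $c/(2T_*)$. Because $Nh_N\to\infty$, complete windows contain a fraction $1-o(1)$ of the rounds. Hence
$$\liminf_{N\to\infty}\mathcal G_N\ge c\,\frac{\varepsilon^2\log(1/p_0)}{\sqrt{p_0}}$$
with an absolute constant $c$.

In Case I the right side is of order $G^{-3/2}\log^{5/2}G$. In Case II with $\delta<10G^{-1/2}\log G$, we have $p_0=G^{-1}\log^2G$, and it is of order $G^{-3/2}$. For larger $\delta$, we have $p_0\asymp\delta^2$ and $p_0\le10^{-3}$, and it is of order $\log(10e/\delta)/(\delta G^2)$. These are the three claimed bounds. ∎
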